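\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{A Short Proof of the Corrected Edge Trajectory Formula for a
Double-Integrator Differential Graphical Game with Input Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the two-point boundary-value problem (TPBVP) that Jond
associates with the edges of a differential graphical game for double
integrators with input delay. His main theorem says that the matrix governing
the TPBVP is nonsingular and gives the trajectory of each edge explicitly from
that edge's initial state. Its proof uses the Jordan decomposition of a matrix
of order $2m(m+1)$, where $m$ is the number of edges. We replace the
decomposition with two scalar identities. The product of an edge's state and
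costate is increasing, which gives nonsingularity. A linear combination of two
of their entries solves $h''=\lambda^2h$, which gives the trajectory. The
coefficients printed in the original theorem contain errors; we exhibit a
counterexample and prove the corrected formula. The proof holds for every delay
shorter than the horizon and for diagonal state weights, provided each edge has
a positive control weight, a positive running weight on its own state, and a
nonnegative terminal weight on it. Like the original theorem, the result
concerns the edge system; we do not claim a Nash equilibrium for the agents'
own costs.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{gents} in a network usually observe only their neighbors, so a
control law is useful to them only if it can be evaluated from local data. In a
differential graphical game (DGG), each agent minimizes a performance index (PI)
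built from such data. For linear-quadratic (LQ) games on a finite horizon, the
open-loop equilibrium conditions form a two-point boundary-value problem
(TPBVP), whose unique solvability amounts to the invertibility of one
matrix~\cite{Engwerda}. That matrix involves all the players, so neither its
invertibility nor the locality of the solution is automatic.

Explicit equilibria are known for one-dimensional swarming games
\cite{Ozguler,Yildiz}. For vehicle convoys and platoons, relative coordinates
have been used to pass to more tractable problems, in some cases with
closed-form solutions~\cite{Convoy,Platoon,Collision}. Jond~\cite{Jond} applied
this idea to double integrators with input delay and obtained one optimal
control problem (OCP) for each of the $m$ edges. His main result,
\cite[Theorem~1]{Jond}, states that the matrix $H(T-\tau)$ of the resulting
TPBVP is nonsingular and expresses each edge trajectory in hyperbolic functions.
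The proof, supported by six appendices, computes the characteristic polynomial,
left and right eigenvectors, and Jordan blocks of a defective matrix of order
$2m(m+1)$. We know of no other proof. All references to~\cite{Jond} are to the
arXiv version.

In this paper we prove that theorem, with its coefficients corrected, by
isolating four scalar equations for each edge and differentiating two
expressions. The model, the block structure of $H$, and the shape of the formula
are due to~\cite{Jond}. The tools are classical. Differentiating the product of
state and costate is the standard way to exclude conjugate points in LQ control
and in linear Hamiltonian systems (see~\cite{Coppel} and the
survey~\cite{Kratz}). Our second identity is the factorization of a biquadratic
differential operator; the reduction of LQ problems to scalar equations with
constant coefficients is developed in general in~\cite{Join}. The treatment here
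compares with that of~\cite{Jond} in three respects.
\begin{enumerate}
\item No eigenvector or Jordan form is needed. The coefficients of the formula
appear as the initial value and initial slope of a scalar function.
\item Nonsingularity follows from positivity of the weights. In~\cite{Jond} it
is reduced to the assertion that certain quadratics have no zero root, and no
argument is given for that assertion.
\item The formula is corrected. One term must move from $f_1$ to $f_2$, and
$\sinh$ and $\cosh$ must be exchanged in two entries. The corrected formula also
covers real and repeated characteristic roots, whereas the derivation
in~\cite{Jond} presumes nonreal ones.
\end{enumerate}

Section~\ref{sec:pre} fixes notation, and Section~\ref{sec:DGG} recalls the edge
problem and its assumptions. The theorem and its proof occupy
Section~\ref{sec:main}. Section~\ref{sec:ex} gives a counterexample to the
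printed formula and a case with repeated roots. Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Double Integrator}
For a delay $\tau\geq0$, put $c=1+\tau^2$ and
\begin{gather*}
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad
b=\begin{bmatrix}0\\1\end{bmatrix},\\
E=\mathrm{e}^{\tau A}=\begin{bmatrix}1&\tau\\0&1\end{bmatrix},\qquad
G=E^\top E=\begin{bmatrix}1&\tau\\\tau&c\end{bmatrix}.
\end{gather*}
The matrix $G$ is positive definite.

\subsection{Kronecker Product}
Let $e_1,\dots,e_m$ be the standard basis of $\mathbb{R}^m$. The matrix
$P_i=I_2\otimes e_i^\top$ selects entries $i$ and $m+i$ of a vector in
$\mathbb{R}^{2m}$. If $X$ is a $2\times2$ matrix and $W$ is a diagonal
$m\times m$ matrix, then
\begin{equation}\label{eq:select}
P_i(X\otimes W)=X\otimes e_i^\top W=W_{ii}\,XP_i .
\end{equation}

\section{Differential Graphical Game}\label{sec:DGG}
We recall the edge formulation of~\cite{Jond}. Agents move in $\mathbb{R}^q$
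according to $\ddot p_j(t)=u_j(t-\tau)$, no input acts before time $\tau$, and
the horizon is $T>\tau$. For edge $i\in\{1,\dots,m\}$, let $z_i$ consist of the
relative position and velocity of its endpoints, and let $\xi_i$ be their
relative input. The $q$ spatial coordinates obey identical uncoupled equations,
and the costs are sums over them. We therefore work with $q=1$; general $q$ only
adds a factor $\otimes I_q$ to each matrix. Then
\begin{equation}\label{eq:edge}
\dot z_i(t)=Az_i(t)+b\,\xi_i(t-\tau).
\end{equation}
With $z\in\mathbb{R}^{2m}$ determined by $P_iz=z_i$, the PI of edge $i$ is
\begin{multline}\label{eq:cost}
\mathcal{J}_i=z^\top(T)(I_2\otimes W_{iT})z(T)\\
+\int_0^T\big(z^\top(t)(I_2\otimes W_i)z(t)
+\hat r_i\,\xi_i^2(t-\tau)\big)\,\mathrm{d}t .
\end{multline}
The matrices $W_i$ and $W_{iT}$ are diagonal, and we assume
\begin{equation}\label{eq:assume}
\mu_i:=(W_i)_{ii}>0,\quad \omega_i:=(W_{iT})_{ii}\geq0,\quad \hat r_i>0.
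\end{equation}
Their other diagonal entries are arbitrary.

The usual predictor variable~\cite{Artstein}, $y_i(t)=E^{-1}z_i(t+\tau)$,
removes the delay and shortens the horizon to $\ell=T-\tau$. Writing $y_i=P_iy$,
the TPBVP solved in~\cite{Jond} is
\begin{equation}\label{eq:TPBVP}
\begin{aligned}
\dot y&=\hat Ay-\textstyle\sum_{j=1}^mS_j\psi_j, & y(0)&=y_0,\\
\dot\psi_i&=-Q_iy-\hat A^\top\psi_i, & \psi_i(\ell)&=Q_{iT}\,y(\ell),
\end{aligned}
\end{equation}
for $i=1,\dots,m$, where
\begin{equation}\label{eq:data}
\begin{aligned}
\hat A&=A\otimes I_m, & S_i&=\hat r_i^{-1}bb^\top\otimes e_ie_i^\top,\\
Q_i&=G\otimes W_i, & Q_{iT}&=G\otimes W_{iT}.
\end{aligned}
\end{equation}
This $S_i$ is the one in~\cite[(37)]{Jond}, for which the original theorem is
stated. The input vector of $y_i$ is in fact $E^{-1}b$ rather than $b$.
Corollary~\ref{cor} treats that choice as well.

\section{Main Results}\label{sec:main}
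Define
\begin{equation*}
M=\begin{bmatrix}
-\hat A&S_1&\cdots&S_m\\
Q_1&\hat A^\top&&0\\
\vdots&&\ddots&\\
Q_m&0&&\hat A^\top
\end{bmatrix},\qquad
K=\begin{bmatrix}I\\Q_{1T}\\\vdots\\Q_{mT}\end{bmatrix},
\end{equation*}
and $H(\phi)=[\,I_{2m}\ 0\ \cdots\ 0\,]\,\mathrm{e}^{\phi M}K$. The functions
satisfying the differential equations and terminal conditions in
(\ref{eq:TPBVP}) are exactly $\mathrm{e}^{(\ell-t)M}Kv$ with
$v=y(\ell)\in\mathbb{R}^{2m}$, and the initial condition reads $H(\ell)v=y_0$.
So if $H(\ell)$ is nonsingular, the TPBVP has exactly one solution, and
\begin{equation}\label{eq:global}
y(t)=H(\ell-t)H^{-1}(\ell)\,y_0 .
\end{equation}

The following quantities belong to edge $i$, whose index we omit. Let
$a=\mu_i/\hat r_i$, $w=\omega_i/\hat r_i$, and
\begin{equation*}
\lambda,\nu=\tfrac12\Big(\sqrt{ac+2\sqrt a}\pm\sqrt{ac-2\sqrt a}\Big).
\end{equation*}
These possibly complex numbers have positive real part, and
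\begin{equation}\label{eq:roots}
\lambda^2+\nu^2=ac,\qquad \lambda^2\nu^2=a .
\end{equation}
Set
\begin{equation}\label{eq:fg}
\begin{aligned}
f_1(s)&=\frac{w+a\tau}{s^2}, & f_2(s)&=\frac{w\tau+ac}{s}-s,\\
g_1(s)&=\frac{w\tau}{s^2}+1, & g_2(s)&=\frac{wc}{s}.
\end{aligned}
\end{equation}
For a function $F(s)$ analytic on $\Re s>0$, write
\begin{equation}\label{eq:bracket}
\langle F\rangle=\frac{\lambda F(\lambda)-\nu F(\nu)}{\nu^2-\lambda^2}.
\end{equation}
When $\lambda=\nu$, that is, when $ac^2=4$, this means the limiting value
$-(sF)'(\lambda)/(2\lambda)$.

\begin{theorem}\label{thm}
Let $T>\tau\geq0$ and $\ell=T-\tau$, let all $W_i$ and $W_{iT}$ be diagonal, and
assume (\ref{eq:assume}). Then $H(T-\tau)$ is nonsingular, and the unique
solution of (\ref{eq:TPBVP}) satisfies, for $0\leq t\leq\ell$,
\begin{equation}\label{eq:traj}
y_i(t)=\left(\frac1{\Delta_i(\ell)}
\begin{bmatrix}q_i(t)&\hat q_i(t)\\\tilde q_i(t)&\bar q_i(t)\end{bmatrix}
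\otimes I_q\right)y_i(0),
\end{equation}
where
\begin{align*}
\Delta_i(\ell)&=\beta_i(\ell)\gamma_i(\ell)-\alpha_i(\ell)\eta_i(\ell)\neq0,\\
q_i(t)&=\beta_i(\ell-t)\gamma_i(\ell)-\alpha_i(\ell-t)\eta_i(\ell),\\
\hat q_i(t)&=\alpha_i(\ell-t)\beta_i(\ell)-\beta_i(\ell-t)\alpha_i(\ell),\\
\tilde q_i(t)&=\eta_i(\ell-t)\gamma_i(\ell)-\gamma_i(\ell-t)\eta_i(\ell),\\
\bar q_i(t)&=\gamma_i(\ell-t)\beta_i(\ell)-\eta_i(\ell-t)\alpha_i(\ell),
\end{align*}
and
\begin{equation}\label{eq:coeff}
\begin{aligned}
\alpha_i(\phi)&=\big\langle f_1(s)\sinh(\phi s)+f_2(s)\cosh(\phi s)\big\rangle,\\
\beta_i(\phi)&=\big\langle g_1(s)\sinh(\phi s)+g_2(s)\cosh(\phi s)\big\rangle,\\
\gamma_i(\phi)&=-\big\langle sf_1(s)\cosh(\phi s)+sf_2(s)\sinh(\phi s)\big\rangle,\\
\eta_i(\phi)&=-\big\langle sg_1(s)\cosh(\phi s)+sg_2(s)\sinh(\phi s)\big\rangle.
\end{aligned}
\end{equation}
\end{theorem}

\begin{IEEEproof}
\emph{Step 1: One edge.} Split $\mathrm{e}^{\phi M}Kv$ into blocks
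$U_0,\dots,U_m\in\mathbb{R}^{2m}$, so that $U_0=H(\phi)v$. Put $x=P_iU_0$ and
$\pi=P_iU_i/\hat r_i$. Apply $P_i$ to block rows $0$ and $i$ of $U'=MU$,
$U(0)=Kv$, where a prime denotes $\mathrm{d}/\mathrm{d}\phi$. By
(\ref{eq:select}) and (\ref{eq:data}),
\begin{equation}\label{eq:small}
\begin{aligned}
x'&=-Ax+bb^\top\pi, & x(0)&=P_iv,\\
\pi'&=aGx+A^\top\pi, & \pi(0)&=wGx(0).
\end{aligned}
\end{equation}
This linear system is closed, so $x(\phi)=H_i(\phi)x(0)$ for a $2\times2$ matrix
$H_i(\phi)$. Thus $P_iH=H_iP_i$: after a permutation of coordinates, $H$ is
block diagonal with blocks $H_1,\dots,H_m$.

\emph{Step 2: Nonsingularity.} By (\ref{eq:small}),
\begin{equation}\label{eq:energy}
(x^\top\pi)'=(b^\top\pi)^2+a\,x^\top Gx\geq0 .
\end{equation}
Let $x(0)\neq0$. At $\phi=0$ this derivative is positive and
$x^\top\pi=w\,x^\top Gx\geq0$. Hence $x^\top(\ell)\pi(\ell)>0$, and so
$x(\ell)\neq0$. Every $H_i(\ell)$ is therefore nonsingular, and so is $H(\ell)$.

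\emph{Step 3: The entries.} In coordinates, (\ref{eq:small}) reads
\begin{align*}
x_1'&=-x_2, & \pi_1'&=a(x_1+\tau x_2),\\
x_2'&=\pi_2, & \pi_2'&=a(\tau x_1+cx_2)+\pi_1 .
\end{align*}
Let $h=\pi_2+\nu^2x_1$. Using (\ref{eq:roots}), we get
\begin{equation}\label{eq:h}
h'=\pi_1+a\tau x_1+\lambda^2x_2,\quad h''=ax_1+\lambda^2\pi_2=\lambda^2h .
\end{equation}
Since $\pi(0)=wGx(0)$, the initial data are
\begin{align*}
h(0)&=[\,w\tau+\nu^2,\ wc\,]\,x(0)
 =\lambda\,[\,f_2(\lambda),\ g_2(\lambda)\,]\,x(0),\\
h'(0)&=[\,w+a\tau,\ w\tau+\lambda^2\,]\,x(0)
 =\lambda^2[\,f_1(\lambda),\ g_1(\lambda)\,]\,x(0).
\end{align*}
Solving $h''=\lambda^2h$ gives
\begin{multline*}
\pi_2+\nu^2x_1=\lambda\big([\,f_1(\lambda),\ g_1(\lambda)\,]\sinh(\phi\lambda)\\
+[\,f_2(\lambda),\ g_2(\lambda)\,]\cosh(\phi\lambda)\big)\,x(0).
\end{multline*}
The same identity holds with $\lambda$ and $\nu$ exchanged. If
$\lambda\neq\nu$, subtract the two and divide by $\nu^2-\lambda^2$ to get
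$x_1=[\,\alpha_i,\ \beta_i\,]x(0)$. Then $x_2=-x_1'=[\,\gamma_i,\ \eta_i\,]x(0)$,
so
\begin{equation}\label{eq:block}
H_i(\phi)=\begin{bmatrix}\alpha_i(\phi)&\beta_i(\phi)\\
\gamma_i(\phi)&\eta_i(\phi)\end{bmatrix}.
\end{equation}
Both sides are continuous in $a>0$, so (\ref{eq:block}) also holds at the one
value $a=4/c^2$ where $\lambda=\nu$. Finally, (\ref{eq:global}) and Step~1 give
$y_i(t)=H_i(\ell-t)H_i^{-1}(\ell)y_i(0)$. Writing out the $2\times2$ inverse,
with $\det H_i(\ell)=-\Delta_i(\ell)$, yields (\ref{eq:traj}).
\end{IEEEproof}

To compare with~\cite{Jond}, suppose that $ac^2<4$, so that $\lambda$ is nonreal
and $\nu=\bar\lambda$. The normalizing factor used there is
$\varpi^2(\lambda)=\lambda^3/\big(2(a-\lambda^4)\big)$, which equals
$\lambda/\big(2(\nu^2-\lambda^2)\big)$ by (\ref{eq:roots}). Each bracket in
(\ref{eq:coeff}) then becomes
\begin{equation}\label{eq:Re}
\langle F\rangle=4\,\Re\big(\varpi^2(\lambda)F(\lambda)\big).
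\end{equation}
In this range Theorem~\ref{thm} is \cite[Theorem~1]{Jond} with two changes.
First, the odd term $-s$ belongs to $f_2$, whereas it is printed in $f_1$.
Second, $\gamma_i$ and $\eta_i$ are printed with $\sinh$ and $\cosh$ in each
other's places. For $ac^2>4$ the numbers $\lambda$ and $\nu$ are real and
distinct, and for $ac^2=4$ the factor $\varpi^2(\lambda)$ is undefined. In both
cases (\ref{eq:bracket}) takes the place of (\ref{eq:Re}).

We now return to the input vector $E^{-1}b$ and to the controls. Let
$H_i^0(\phi)$ be the matrix (\ref{eq:block}) computed with $\tau=0$.

\begin{corollary}\label{cor}
Keep the assumptions of Theorem~\ref{thm}.
\begin{enumerate}
\item If $b$ is replaced by $E^{-1}b$ in every $S_i$, then $H(T-\tau)$ is still
nonsingular, and (\ref{eq:traj}) holds with $\alpha_i,\beta_i,\gamma_i,\eta_i$
taken to be the entries of $E^{-1}H_i^0E$.
\item Regard the edge inputs as independent square-integrable controls. Whatever
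the other inputs are, $\mathcal{J}_i$ has a unique minimizer subject to
(\ref{eq:edge}). It is $\xi_i(t-\tau)=b^\top\dot z_i(t)$ for $\tau\leq t\leq T$,
where
\begin{equation}\label{eq:z}
z_i(t)=H_i^0(T-t)\,H_i^0(T-\tau)^{-1}E\,z_i(0).
\end{equation}
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
1) Step~1 now gives (\ref{eq:small}) with $E^{-1}b$ in place of $b$. As $E$
commutes with $A$ and $G=E^\top E$, the pair $(Ex,E^{-\top}\pi)$ solves the
original system (\ref{eq:small}) with $G=I$ and initial state $Ex(0)$. The $i$th
block of $H$ is thus $E^{-1}H_i^0E$, which is nonsingular at $\ell$ by Step~2.

2) No input acts before time $\tau$, so $z_i(\tau)=Ez_i(0)$. Take the solution of
(\ref{eq:small}) with $G=I$ and $x(\ell)=z_i(\tau)$, and put $z_i(t)=x(T-t)$ and
$\xi_i(t-\tau)=-b^\top\pi(T-t)$. These satisfy (\ref{eq:edge}) and (\ref{eq:z}).
Adding $\delta(t)$ to $\xi_i(t-\tau)$ leaves the other edges unchanged and adds
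$\zeta$ to $z_i$, where $\dot\zeta=A\zeta+b\delta$ and $\zeta(\tau)=0$. We have
\begin{equation*}
\frac{\mathrm{d}}{\mathrm{d}t}\big(\pi^\top(T-t)\,\zeta\big)
=-a\,z_i^\top\zeta-\xi_i(t-\tau)\,\delta .
\end{equation*}
Integrating over $[\tau,T]$ and using $\pi(0)=wz_i(T)$ shows that the terms of
(\ref{eq:cost}) linear in $(\zeta,\delta)$ sum to zero. So $\mathcal{J}_i$
changes by
$\omega_i\|\zeta(T)\|^2+\int_\tau^T(\mu_i\|\zeta\|^2+\hat r_i\delta^2)\,\mathrm{d}t$,
which is positive unless $\delta=0$ almost everywhere.
\end{IEEEproof}

In~\cite{Jond} the edge controls are further interpreted as a Nash equilibrium
of the agents' game, in which agent $j$ pays for $u_j$ rather than for a
relative input. That step lies outside the theorem, and it does not hold in
general. A single follower that starts in the state of an accelerating leader
gets $\xi_1=0$, that is, $u_1=u_0$. Using $(1-\varepsilon)u_0$ instead saves
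control cost of order $\varepsilon$ and adds state cost of order only
$\varepsilon^2$.

\section{Illustrative Example}\label{sec:ex}
We first check that the printed formula does need correction. Take
$\mu_i=\omega_i=\hat r_i=1$ and $\tau=1/2$, the values of the first edge in the
delayed simulation of~\cite{Jond}, and any $T>\tau$. Then $c=5/4$ and
$\lambda=(\sqrt{13}+\mathrm{i}\sqrt3)/4$, so $|\lambda|=1$. Mark the printed
coefficients with an asterisk. They include $\beta_i^*=\beta_i$ and
\begin{multline*}
\eta_i^*(\phi)=-4\,\Re\big(\lambda\varpi^2(\lambda)
[\,g_1(\lambda)\sinh(\phi\lambda)\\
+g_2(\lambda)\cosh(\phi\lambda)\,]\big).
\end{multline*}
The printed trajectory is $H_i^*(\ell-t)H_i^*(\ell)^{-1}y_i(0)$. Suppose it is
defined and agrees with the solution of (\ref{eq:TPBVP}) for every $y_i(0)$.
Then $H_i^*=H_iC$ on $[0,\ell]$ for a constant matrix $C$. The second row of
$H_i$ is minus the derivative of the first, so $\eta_i^*+(\beta_i^*)'=0$ on
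$[0,\ell]$. However,
\begin{equation*}
\eta_i^*+(\beta_i^*)'=4\,\Re\big(\lambda\varpi^2(\lambda)
[\,g_1(\lambda)-g_2(\lambda)\,]\,\mathrm{e}^{-\phi\lambda}\big).
\end{equation*}
As $\lambda$ is nonreal, this vanishes on an interval only if
$g_1(\lambda)=g_2(\lambda)$, that is, $\lambda^2-\frac54\lambda+\frac12=0$. That
forces $|\lambda|^2=1/2$, a contradiction.

The printed formula also fails for the input vector $E^{-1}b$. The entries of
$E^{-1}H_i^0E$ then have the exponents $(\pm\sqrt3\pm\mathrm{i})/2$, none of
which occurs in the nonzero function $\beta_i^*$. The misplaced term of $f_1$
shows up at $\phi=0$: it gives $\alpha_i^*(0)=(w\tau+ac)\langle1/s\rangle=0$,
although $H(0)=I$.

For a case with repeated roots, take $a=4$, $w=0$, and $\tau=0$, so that
$\lambda=\nu=\sqrt2$. With $\theta=\sqrt2\,\phi$, (\ref{eq:coeff}) gives
\begin{equation*}
H_i(\phi)=\begin{bmatrix}
\cosh\theta-\frac\theta2\sinh\theta&-\frac{\sinh\theta+\theta\cosh\theta}{2\sqrt2}\\[3pt]
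\frac{\theta\cosh\theta-\sinh\theta}{\sqrt2}&\cosh\theta+\frac\theta2\sinh\theta
\end{bmatrix}.
\end{equation*}
Its determinant is $1+\frac34\sinh^2\theta+\frac14\theta^2>0$, in agreement with
Theorem~\ref{thm}.

\section{Conclusion}\label{sec:con}
For diagonal weights satisfying (\ref{eq:assume}), each edge of the TPBVP
of~\cite{Jond} is governed by the four equations (\ref{eq:small}). Identity
(\ref{eq:energy}) proves nonsingularity, and identity (\ref{eq:h}) produces the
corrected trajectory formula, whether the characteristic roots are nonreal,
real, or repeated. The case $\tau=0$ of the same formula solves the delayed edge
OCPs. Equilibria of the agents' game require a separate analysis.

\end{document}
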